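# Random Orthogonal Matrices Correct Their Own Block Errors: Checksum-Free Q-Factor Protection in Parallel QR Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded QR algorithms protect the factor $Q$ with checksums and must then repair the orthogonality that the checksums destroy. We show that, after a random rotation of the input, the identity $Q^TQ=I$ can replace these checksums. Store an $n\times n$ orthogonal matrix as a $p\times p$ grid of $b\times b$ blocks, and let an adversary choose up to $f$ blocks in every grid row and column. For $b\ge1600p^2$, almost every orthogonal matrix is determined by the remaining blocks if and only if $f<p/2$. For $f\le p/C$ and $b\ge Cf\log n$, with $C$ a large absolute constant, we give two noise-stable, linearly convergent decoders that succeed with high probability. The first restores lost blocks, extends to rectangular matrices, and needs only a fast random rotation. The second corrects arbitrary errors at unknown locations in a Haar-distributed square matrix. The factor $R$ still uses ordinary checksums.

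## 1. Introduction

Algorithm-based fault tolerance lets a parallel computation survive node failures by carrying checksums through it [4]. In QR decomposition this works well for $R$. For $Q$, checksum rows conflict with orthogonality, and Du et al. [3] used checkpoints instead.

Nguyen, Weissburg and Jeong [1], extending [2], designed checksums whose effect on orthogonality can be undone cheaply. On a $p\times p$ grid, their scheme tolerates $f\le p/2$ failures per row and column with $fp$ checksum blocks for $Q$. It requires the Gram–Schmidt method and a square nonsingular input. They leave rectangular and singular inputs, and the Householder and Givens methods, open.

These works treat $Q$ as arbitrary data. Yet an orthogonal matrix has $n^2$ entries and only $n(n-1)/2$ degrees of freedom, so half of it is redundant before any checksum is added. We ask whether this nonlinear redundancy withstands worst-case faults. Our contributions are as follows.

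- **A sharp threshold.** For blocks of order $b\ge1600p^2$, almost every orthogonal matrix survives every pattern with $f<p/2$, and this fails for $f\ge p/2$ (Theorem 4.1). Apart from the endpoint, this is the whole range covered by checksums in [1]. The theorem also covers rectangular matrices.
- **Stable recovery of lost blocks.** For $f\le p/C$ and $b\ge Cf\log n$, a fast random rotation makes a simple iteration succeed on all patterns, with high probability (Theorem 4.3). In the square case, its limiting error is at most the loss of orthogonality of the stored matrix. The result applies to Gram–Schmidt after a start-up phase. It also applies to Householder and Givens with an explicitly accumulated $Q$, for inputs of any rank.
- **Correction of silent errors.** In a range of the same form, a Haar-distributed square $Q$ can, with high probability, be recovered efficiently when the faulty blocks hold arbitrary values and their locations are unknown (Theorem 4.4).

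## 2. System Model and Problem Formulation

**Notations:** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle X,Y\rangle=\operatorname{tr}X^TY$. Let $V_{m,n}=\{Q\in\mathbb R^{m\times n}:Q^TQ=I\}$, with its uniform (Haar) measure. For a set $E$ of positions, $\mathbb R^E$ and $\mathbb C^E$ are the matrices supported on $E$, and $P_E$ zeroes all other entries. We call $E$ *$d$-sparse* if it has at most $d$ positions in each row and column. We put
$$\Phi_Q(\Delta)=Q^T\Delta+\Delta^TQ .$$
The symbol $\lesssim$ hides absolute constants.

**Computation of interest:** We factor $A\in\mathbb R^{m\times n}$, $m\ge n$, in place. The input is therefore unavailable for recovery.

**Distributed computing model:** Matrices are cut into $b\times b$ blocks, and each grid position belongs to one node. We write $m=p_rb$ and $n=p_cb$.

**Failure model:** An *$f$-pattern*, $f\ge1$, is a union of blocks with at most $f$ in each block row and block column. It is $fb$-sparse. As in [1], the blocks of an $f$-pattern may fail between any two steps. A *fail-stop error* erases known blocks. A *silent error* changes unknown blocks arbitrarily. The adversary knows all data and all random choices.

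### 2.1. Problem Statement

An *$E$-partner* of $Q\in V_{m,n}$ is a matrix $Q'\in V_{m,n}$, $Q'\neq Q$, with $Q'-Q\in\mathbb R^E$. We call $Q$ *$f$-recoverable* if it has no $E$-partner for any $f$-pattern $E$. We seek the largest such $f$, together with efficient and stable decoders.

| Scheme | QR algorithm | Redundancy added for $Q$ | Failures per row and column |
|---|---|---|---|
| [3] | Householder | checkpoints | $1$ |
| [2] | Gram–Schmidt | $p$ blocks | $1$ |
| [1] | Gram–Schmidt | $fp$ blocks | $f\le p/2$ |
| This work | Gram–Schmidt, Householder, Givens | none | $f<p/2$ (uniqueness), $f\le p/C$ (decoding) |

*Table 1. Protection of $Q$ on a $p\times p$ grid. The last row assumes a randomized, explicitly stored $Q$ and the block sizes of Section 4. Gram–Schmidt needs $O(f^2)$ temporary blocks at start-up.*

## 3. Preliminaries and Related Work

### 3.1. Random Givens rotations

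A *random Givens rotation* turns a uniformly chosen coordinate plane of $\mathbb R^m$ by a uniform angle. Products of independent ones form Kac's walk. Its transition operator on $L^2(SO(m))$ is an average of orthogonal projections and has spectral gap at least $1/(2m)$ [15, 16].

### 3.2. Related work

Redundancy already present in an algorithm has been used for recovery in iterative solvers [6] and in communication-avoiding QR [5]. Bernstein, Farnsworth and Rodriguez [7] study which entries determine a unit-norm tight frame up to finitely many choices. Shabat, Shmueli and Averbuch [8] propose completion algorithms under orthogonality constraints. We know of no published worst-case threshold or error-correction guarantee of the kind proved here.

Our proofs borrow several ideas. The stress argument comes from Connelly's work on global rigidity [9]. Lemma A.1 is a dimension-counting analogue of the entropy method of Kahn [10] and Galvin and Tetali [11]. Passing from Haar measure to a random walk through low-degree moments is a standard device; see [17] for Kac's walk. Thresholding along rows and columns comes from robust PCA [18], and the use of an enlarged support from [19].

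### 3.3. Overview of the proposed scheme

Choose a random orthogonal $m\times m$ matrix $\Omega$, independent of $A$ and available to all nodes through shared randomness. Append the usual horizontal checksums to obtain $[A,\ AG_h]$, as in [1, 3]. No checksum rows are added.

- **Householder or Givens.** Accumulate the transformations explicitly, starting from $\Omega$ instead of $I$. The input may have any rank.
- **Gram–Schmidt.** Orthogonalize the first $n$ columns of $\Omega[A,\ AG_h]$, updating the others along with them. Here $A$ must have full column rank.

In both cases the orthonormal matrix stored at step $t$ is $Q^{(t)}=\Omega U^{(t)}$, where $U^{(t)}$ depends only on $A$. The rest of the state consists of left multiples of $[A,\ AG_h]$, so it keeps its horizontal checksums. For Gram–Schmidt, these are the computed rows of $R$ and the projected trailing matrix, whose finished columns are zero.

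The output is a QR decomposition of $\Omega A$. Since $\|\Omega Ax-\Omega y\|=\|Ax-y\|$, least-squares problems are unchanged and no post-orthogonalization is needed. It remains to protect a matrix $\Omega U$ with $U$ fixed.

## 4. Q-Factor Protection

### 4.1. The recovery threshold

**Theorem 4.1.** *Let $p_r\ge p_c$ and $b\ge2$.*

*(a) If $f\le\frac{p_c}{2}\left(1-\frac{40}{\sqrt b}\right)$, then almost every $Q\in V_{m,n}$ is $f$-recoverable. When $b\ge1600p_c^2$, this includes every $f<p_c/2$.*

*(b) If $f>p_c/2$, or if $f=p_c/2$ and $m=n$, then almost no $Q$ is $f$-recoverable.*

The proof is in Appendix A. For Haar-distributed $\Omega$, part (a) applies with probability one to $\Omega U$, whatever $U$ is. Some genericity is necessary, since a lost diagonal block of $I$ cannot be recovered.

The union of two $\lfloor f/2\rfloor$-patterns is an $f$-pattern. Part (a) therefore also identifies $Q$ uniquely after silent errors on an $\lfloor f/2\rfloor$-pattern.

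The first lemma of the proof has a further consequence, which needs no block structure.

**Theorem 4.2.** *For almost every $A\in\mathbb R^{m\times n}$, if $A'^TA'=A^TA$ and $A'-A$ has $\lfloor n/2\rfloor$-sparse support, then $A'=A$.*

Thus $R$ is itself a checksum for a generic $A$.

### 4.2. Recovery from fail-stop errors

Any $\kappa$ block columns of $Q$ are orthonormal, so we can decode within such a *window*. Put $k=\kappa b$ and $\theta=k/m$.

**Construction 1 (erasure decoder).** Let $\widehat Q\in\mathbb R^{m\times k}$ be the stored window, $E$ the erased set and $B=\widehat Q-P_E\widehat Q$ the surviving data. Let $\mathcal C$ replace each singular value $\sigma$ by $\min(\sigma,\sqrt\theta/50)$. Starting from $D_0=0$, iterate
$$D_{j+1}=D_j-\theta^{-1}P_E\Big(B\big[B^TB+\Phi_B(D_j)+\mathcal C(D_j)^T\mathcal C(D_j)-I\big]\Big).$$

**Theorem 4.3.** *There is an absolute constant $C_1$ with the following property. Let $\kappa\ge C_1f$ and $b\ge C_1f\log m$, and fix $U\in V_{m,k}$. Let $\Omega$ be Haar distributed, or a product of $L\ge C_1f\kappa m\log^2m$ random Givens rotations. With probability at least $1-m^{-5}$, for every $f$-pattern $E$ and every $\widehat Q$ with $\|\widehat Q-\Omega U\|_F\le\sqrt\theta/100$,*
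$$\|D_j-P_E\widehat Q\|_F\le 8^{-j}\|\widehat Q\|_F+\sqrt{m/k}\;\|\widehat Q^T\widehat Q-I\|_F .$$

The proof is in Appendix B. For $k=m$ the amplification factor is $1$, even when $f$ is proportional to the grid size. By comparison, the conditioning of the code in [1] is examined only numerically.

### 4.3. Correction of silent errors

Fix $\eta=10^{-9}$ and $K=1+2/\eta^2$. We have not optimized these constants.

**Construction 2 (error decoder).** Let $\mathcal G$ replace each singular value $\sigma$ of a square matrix by $\min(\sigma+\eta,1)$, using any SVD. Let $\mathcal H$ keep a block if it is among the $Kf$ largest in Frobenius norm in both its block row and its block column, and zero it otherwise. Ties are broken arbitrarily. Given a corrupted matrix $Y$, iterate
$$X_0=Y,\qquad X_{j+1}=Y-\mathcal H\big(Y-\mathcal G(X_j)\big).$$

Each step moves toward the orthogonal group, then restores the received values except in the blocks that disagree most.

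**Theorem 4.4.** *There is an absolute constant $C_2$ with the following property. Let $n=pb$ with $p\ge C_2f$ and $b\ge C_2f\log n$, and let $Q\in O(n)$ be Haar distributed. With probability at least $1-2n^{-5}$, for every $\Delta$ supported on an $f$-pattern and every $\Xi\in\mathbb R^{n\times n}$, the iterates for $Y=Q+\Delta+\Xi$ satisfy*
$$\|X_j-Q\|_F\le(1-\eta)^j\|\Delta\|_F+C_2\|\Xi\|_F .$$

The proof is in Appendix C.

## 5. Overhead Analysis of the Q-Factor Protection Scheme

We count arithmetic operations, charging $O(mk^2)$ for an $m\times k$ SVD. Let $n'$ be the number of stored columns of $Q$, namely $n$ for Gram–Schmidt and $m$ for an accumulated factor. The unprotected computation costs $F_{QR}=\Theta(mnn')$.

Assume $b\ge C_1f\log m$ and $p_c\ge\kappa_0:=\lceil C_1f\rceil$. Split $Q^{(t)}$ into windows of $\kappa_0$ to $2\kappa_0$ block columns. Until Gram–Schmidt has finished $\kappa_0$ block columns, protect the finished ones with $f\kappa_0=O(f^2)$ ordinary checksum blocks, which are then discarded.

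**Corollary 5.1.** *Under these assumptions, consider a factorization with at most $m^2$ steps. With probability at least $1-m^{-2}$, the conclusion of Theorem 4.3 holds for all windows at all steps, with costs*
$$F_{enc}=O\!\left(\frac{f^2\log^2m}{n}\right)F_{QR},\qquad F_{recov}=O\!\left(\frac f{p_c}\right)F_{QR}\ \text{ per decoder iteration}.$$

*Proof.* Take $L=O(f^2m\log^2m)$ and a union bound over at most $m^3$ windows. Applying $\Omega$ costs $6L$ operations per column, and there are $O(n')$ columns. An iteration costs $O(mk^2)$ in each of $O(n'/k)$ windows, where $k=O(fb)$. ∎

Recovery costs more arithmetic than decoding linear checksums. In exchange, no checksum rows for $Q$ are stored or updated after start-up.

## 6. Conclusion and Discussion

Orthogonality has been the obstacle to protecting $Q$ by coding. For a randomized $Q$ with large blocks, it is itself a code, and its worst-case threshold is the one allowed by counting parameters.

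Several gaps remain. We prove the exact threshold only for $b\ge1600p_c^2$, and we conjecture that it holds for all $b$. The decoders reach only a small constant fraction of that threshold, and their proved constants are far from practical. Theorem 4.4 requires a square Haar-distributed matrix. Finally, the stability bounds concern one recovery, performed exactly on perturbed data. They are not a rounding analysis of an entire factorization.

## Appendix A. Proofs of Theorems 4.1 and 4.2

We show that a single partner of a generic $Q$ forces a certain linear map to have a large kernel. A specially chosen complex $Q$ shows that this kernel is small. Here "generic" means outside a proper algebraic subset.

### A.1. Sparse matrices of given rank

**Lemma A.1.** *Let $E\subset[m]\times[n]$ be $d$-sparse, $d\ge1$. The matrices of rank $r$ in $\mathbb C^E$, and hence those in $\mathbb R^E$, form a set of dimension $D\le\frac dn\,r(2n-r)$.*

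*Proof.* By appending rows with one allowed position each, we may assume that every column of $E$ has exactly $d$ positions. Let $E_i\subset[n]$ be the positions in row $i$, and $d_i=|E_i|$. Then $\sum_i d_i=dn$.

Put $e=n-r$, $j=\lfloor de/n\rfloor$ and $t=2j+1$. The pairs $(\Delta,X)$ with $\Delta\in\mathbb C^E$ of rank $r$, $X\in\mathbb C^{n\times t}$ and $\Delta X=0$ form a set of dimension $D+te$. Take an irreducible component of that dimension, and let $\mathcal X$ be the closure of its projection to $X$.

For generic $X\in\mathcal X$, let $\rho_i$ be the rank of the rows of $X$ indexed by $E_i$. Row $i$ of $\Delta$ satisfies $\rho_i$ independent linear conditions, so
$$D+te\le\dim\mathcal X+dn-\sum_i\rho_i .$$

Choose $\dim\mathcal X$ entries of $X$ that are algebraically independent on $\mathcal X$. At most $\rho_i(d_i+t-\rho_i)$ of them lie in the rows $E_i$, since this is the dimension of the $d_i\times t$ matrices of rank at most $\rho_i$. Every row of $X$ belongs to exactly $d$ of the sets $E_i$. Hence $d\dim\mathcal X\le\sum_i\rho_i(d_i+t-\rho_i)$, and
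$$D+te\le dn+\frac1d\sum_i\rho_i(d_i-d+t-\rho_i).$$

For integers $0\le\rho\le y\le d$ we have
$$\rho(y-d+t-\rho)\le\frac yd\,j(j+1).$$
Indeed, both sides are affine in $y$. At $y=\rho$ and $y=d$, the inequality follows from $z(t-z)\le j(j+1)$ for integers $z$.

With $x=de/n$, we conclude that
$$D\le dn-\frac nd\big[(2j+1)x-j(j+1)\big]\le dn-\frac nd\,x^2=\frac dn\,r(2n-r),$$
because $(x-j)(x-j-1)\le0$. ∎

**Proof of Theorem 4.2.** Let $\Delta=A'-A$ have rank $r\ge1$. The hypothesis reads $\Phi_A(\Delta)=-\Delta^T\Delta$. For fixed $\Delta$, the linear map $A\mapsto\Phi_A(\Delta)$ is onto the symmetric forms that vanish on $\ker\Delta\times\ker\Delta$. The equation thus imposes $r(2n-r+1)/2$ independent conditions on $A$. By Lemma A.1, $\Delta$ has at most $r(2n-r)/2$ parameters. So the exceptional $A$ form a set of dimension less than $mn$. ∎

**Lemma A.2.** *Let $E\subset[m]\times[n]$ be $d$-sparse, with $n$ even and $1\le d\le n/2$. Put $k=n/2+d$. For generic $A_1,A_2\in\mathbb C^{m\times k}$ and $N_1,N_2\in\mathbb C^{n\times k}$, the equation*
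$$A_1^T\Delta_1N_2+N_1^T\Delta_2^TA_2=0,\qquad \Delta_1,\Delta_2\in\mathbb C^E,$$
*has only the zero solution.*

*Proof.* Write the equation as $X^TMY=0$, with $X=\binom{A_1}{N_1}$, $Y=\binom{N_2}{A_2}$ and $M=\operatorname{diag}(\Delta_1,\Delta_2^T)$. Let $\Delta_i$ have rank $r_i$, and let $r=r_1+r_2\in[1,2n]$.

Fix $M$. The condition $\operatorname{rank}MY=s$ has codimension $(r-s)(k-s)$ in $Y$, and the equation then imposes $sk$ conditions on $X$. The solutions $(X,Y)$ therefore have codimension at least
$$\min_s\,(rk-rs+s^2)\ge rk-r^2/4 .$$

By Lemma A.1 and $r_1^2+r_2^2\ge r^2/2$, the matrix $M$ has at most $2dr-dr^2/(2n)$ parameters. Moreover,
$$\Big(rk-\frac{r^2}4\Big)-\Big(2dr-\frac{dr^2}{2n}\Big)=r\Big(\frac n2-d\Big)\Big(1-\frac r{2n}\Big)\ge0 .$$
So the set of solutions $(M,X,Y)$ with $M\neq0$ has dimension at most that of the space of all $(X,Y)$. Its nonempty fibers over $(X,Y)$ have positive dimension, because $M$ can be scaled. Its projection is therefore not dense. ∎

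### A.2. An upper bound on a kernel

Assume the hypothesis of Theorem 4.1(a), and fix one of the finitely many $f$-patterns $E$. Put
$$p=p_c,\quad d=fb,\quad h=p-2f,\quad g=hb=n-2d,\quad \ell=\lfloor b/4\rfloor,\quad w=2\ell h .$$
Then $g\ge b>1600$, $g^2\ge1600\,bp^2$ and $w\ge g/4$. For a matrix $N$ of size $n\times(n-w)$, define
$$\mathcal F(Q,N)=\{\Delta\text{ supported on }E:\ N^T\Phi_Q(\Delta)N=0\}.$$

**Lemma A.3.** *For almost every $Q\in V_{m,n}$ and almost every real $N$, we have $\dim\mathcal F(Q,N)\le5bp^2$.*

*Proof.* It suffices to find one complex pair $(Q,N)$ with $Q^TQ=I$ that satisfies the bound. To see this, note that negating a row of $Q$ preserves the dimension. So we may assume that $Q$ consists of the first $n$ columns of a matrix in $SO(m,\mathbb C)$. The bound is certified by a nonzero minor, which is a polynomial in $(Q,N)$. Since $SO(m)$ is connected and Zariski dense in $SO(m,\mathbb C)$, that minor is nonzero at almost every real pair. Row negation covers the second component when $m=n$.

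Let $J$ be the direct sum of $\ell$ copies of $\left(\begin{smallmatrix}0&I_2\\I_2&0\end{smallmatrix}\right)$ and of $I_{b-4\ell}$. Choose a complex $T$ with $T^TT=J$, and put $T_m=I_{p_r}\otimes T$ and $T_n=I_p\otimes T$.

Split the $b$ indices within each block into consecutive pairs, numbered $1,\dots,2\ell$, and a remainder numbered $0$. This divides all rows and columns into classes. With direct sums taken over the classes, set
$$Q=T_m\Big(\bigoplus_sA_s\Big)T_n^{-1},\qquad N=T_n\bigoplus_sN_s .$$
Here $A_0^TA_0=I$ and $N_0=I$. For $s\ge1$, we take $A_s\in\mathbb C^{2p_r\times2p}$ and $N_s\in\mathbb C^{2p\times(2p-h)}$, subject to
$$A_{2u-1}^TA_{2u}=I\qquad(1\le u\le\ell).$$
These conditions give $Q^TQ=I$.

The substitution $\Delta'=T_m^T\Delta T_n$ is a bijection of $\mathbb C^E$. The $(s,t)$ part of $N^T\Phi_Q(\Delta)N$ is
$$(A_sN_s)^T\Delta'_{st}N_t+N_s^T(\Delta'_{ts})^T(A_tN_t).$$

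For each couple $\{2u-1,2u\}$, the variety of pairs $(A_{2u-1},A_{2u})$ is an affine bundle over the full-rank matrices in either coordinate. It is thus irreducible, and each coordinate separately is generic.

Consequently, if $s,t\ge1$ belong to different couples, the quadruple $(A_sN_s,A_tN_t,N_s,N_t)$ is generic. Both $\Delta'_{st}$ and $\Delta'_{ts}$ are supported on the same $2f$-sparse subset of $[2p_r]\times[2p]$, and $2p-h=p+2f$. Lemma A.2 gives $\Delta'_{st}=\Delta'_{ts}=0$ for every $\Delta\in\mathcal F(Q,N)$. A generic choice of parameters works for all such $s,t$ at once.

In each block of $E$, this leaves at most
$$b^2-16\ell(\ell-1)\le b^2-(b-3)(b-7)\le10b$$
entries of $\Delta'$. There are at most $fp\le p^2/2$ blocks. ∎

### A.3. Properties of a partner

Call a symmetric matrix $S$ a *stress* of $Q$ if $P_E(QS)=0$. Since $\langle S,\Phi_Q(\Delta)\rangle=2\langle QS,\Delta\rangle$, the stresses form the orthogonal complement of $\Phi_Q(\mathbb R^E)$ among the symmetric matrices.

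**Lemma A.4.** *Suppose that the matrices with an $E$-partner have positive measure. Then every $Q$ in some set of positive measure has an $E$-partner $Q'$ such that $Z=Q^TQ'$ satisfies $Z^TS=SZ$ for all stresses $S$ of $Q$.*

*Proof.* Let $\pi=\mathrm{id}-P_E$. The partner relation is semialgebraic. Hence there is a $C^1$ choice of partner $Q\mapsto Q'$ on some nonempty open subset of $V_{m,n}$. Differentiating $\pi(Q)=\pi(Q')$ gives $\pi(T_Q)\subseteq\pi(T_{Q'})$ for the tangent spaces.

For almost every $Q$, the dimension of $\pi(T_Q)$ is its maximum over $V_{m,n}$. When $m=n$, row negation shows that the two components have the same maximum. Thus $\pi(T_Q)=\pi(T_{Q'})$ almost everywhere in the open set.

If $S$ is a stress, then $QS$ vanishes on $E$ and is orthogonal to $T_Q$. It is therefore orthogonal to $T_{Q'}$, which contains $Q'X$ for every skew-symmetric $X$. So $Q'^TQS=Z^TS$ is symmetric. ∎

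**Lemma A.5.** *For almost every $Q$, every $E$-partner $Q'$ and every real $\lambda$ satisfy $\operatorname{rank}(Q^TQ'-\lambda I)\ge(g-1)/6$.*

*Proof.* Put $\Delta=Q'-Q$.

*Case $\lambda=1$.* If $Q^TQ'v=v$, then $\langle Qv,Q'v\rangle=\|v\|^2$, so $\Delta v=0$. It thus suffices to bound $r=\operatorname{rank}\Delta$ from below.

The identity $\Phi_Q(\Delta)+\Delta^T\Delta=0$ shows that $Q$ maps $\ker\Delta$ into $\ker\Delta^T$. For fixed $\Delta$, this condition has codimension $r(n-r)$ in $V_{m,n}$. By Lemma A.1, $\Delta$ has at most $2dr$ parameters. Hence $1\le r<g$ occurs only on a null set.

*Case $\lambda\ne1$.* Suppose that $Q^T\Delta=(\lambda-1)I+M$ with $\operatorname{rank}M\le r:=\lfloor(g-2)/6\rfloor$. Then $\operatorname{rank}\Delta\ge n-r$. So $(\Delta,\lambda,M)$ confines $Q$ to an affine space of dimension at most $mn-n(n-r)$.

The triple has at most $dn+1+2nr$ parameters. The codimension of these $Q$ in $V_{m,n}$ is therefore at least
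$$n(n-r)-\frac{n(n+1)}2-dn-1-2nr=n\Big(\frac{g-1}2-3r\Big)-1>0 .\qquad∎$$

### A.4. Proof of Theorem 4.1

**(a)** Suppose that the matrices with an $E$-partner have positive measure. Choose $Q$ and $Z$ that satisfy the conclusions of Lemmas A.3–A.5. Put $s=\lceil(g-1)/12\rceil\le w$.

We first find linearly independent vectors $x_1,Zx_1,\dots,x_s,Zx_s$. Take a maximal independent family of this form, with span $W_0$, and suppose that it has fewer than $s$ pairs. Then $x$ and $Zx$ are dependent modulo $W_0$ for every $x$. So $Zx\equiv\lambda_xx$ for $x\notin W_0$.

If $x$ and $y$ are independent modulo $W_0$, then $\lambda_x=\lambda_{x+y}=\lambda_y$. Since $W_0$ has codimension at least two, $\lambda_x$ is a constant $\lambda$. Thus $\operatorname{rank}(Z-\lambda I)\le2(s-1)<(g-1)/6$, contrary to Lemma A.5.

Independence is a Zariski-open condition. We may therefore choose independent vectors $x_1,\dots,x_w$ such that the first $s$ have this property, and such that Lemma A.3 holds for a basis $N$ of $\{x_1,\dots,x_w\}^\perp$.

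Write $x\odot y=xy^T+yx^T$, and consider
$$L_{ij}=Zx_i\odot x_j-x_i\odot Zx_j\qquad(1\le i<j\le s).$$
These matrices are linearly independent, and $N^TL_{ij}N=0$. For every stress $S$,
$$\langle S,L_{ij}\rangle=2x_i^T(Z^TS-SZ)x_j=0 .$$
Hence $L_{ij}=\Phi_Q(\Delta_{ij})$ for some $\Delta_{ij}\in\mathbb R^E$. The $\Delta_{ij}$ are independent elements of $\mathcal F(Q,N)$, so
$$\dim\mathcal F(Q,N)\ge\binom s2\ge\frac{(g-1)(g-13)}{288}>\frac{g^2}{320}\ge5bp^2 .$$
This contradicts Lemma A.3.

**(b)** If $f>p_c/2$, let $E$ consist of $\lfloor p_c/2\rfloor+1$ cyclic block diagonals of the top $n\times n$ submatrix. Then $|E|\ge n(n+b)/2>n(n+1)/2$, so fewer than $\dim V_{m,n}$ entries survive. By the constant rank theorem, almost every $Q$ lies on a curve of partners.

If $m=n$ and $f=p_c/2$, put $D=\operatorname{diag}(I_{n/2},-I_{n/2})$. Then $DQD$ differs from $Q$ only in the two off-diagonal quadrants, which form an $f$-pattern. For almost every $Q$, it is a partner. ∎

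## Appendix B. Proof of Theorem 4.3

For $Q\in V_{m,k}$, define a self-adjoint operator on $\mathbb R^E$ by
$$M_Q(\Delta)=P_E\big(Q\,\Phi_Q(\Delta)\big)-\theta\Delta .$$
It satisfies $\langle\Delta,M_Q\Delta\rangle=\frac12\|\Phi_Q(\Delta)\|_F^2-\theta\|\Delta\|_F^2$. Norms of such operators are induced by the Frobenius norm. Call $Q$ *$E$-regular* if
$$\|P_EQ\|\le\sqrt\theta/100\qquad\text{and}\qquad\|M_Q\|\le\theta/100 .$$

### B.1. Regularity implies convergence

**Lemma B.1.** *If $Q$ is $E$-regular and $\|\widehat Q-Q\|_F\le\sqrt\theta/100$, then the bound of Theorem 4.3 holds.*

*Proof.* Put $D_*=P_E\widehat Q$. Both $\|D_*\|$ and $\|B-Q\|$ are at most $\sqrt\theta/50$. Hence $\mathcal C(D_*)=D_*$, and the singular values of $\Phi_B/\sqrt{2\theta}$ on $\mathbb R^E$ lie in $[0.96,1.04]$.

The adjoint of $\Phi_B$ is $\Phi_B^*(S)=2P_E(BS)$. So the iteration map is
$$F(D)=\Big(\mathrm{id}-\frac{\Phi_B^*\Phi_B}{2\theta}\Big)D-\frac1{2\theta}\Phi_B^*\big(B^TB-I+\mathcal C(D)^T\mathcal C(D)\big).$$

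The first term has Lipschitz constant at most $0.082$. The map $\mathcal C$ is the projection onto a convex set, so $D\mapsto\mathcal C(D)^T\mathcal C(D)$ is $(\sqrt\theta/25)$-Lipschitz. The second term therefore has Lipschitz constant at most $0.03$, and $F$ is $\frac18$-Lipschitz. Finally,
$$\|F(D_*)-D_*\|_F=\frac{\|\Phi_B^*(\widehat Q^T\widehat Q-I)\|_F}{2\theta}\le\frac{0.74}{\sqrt\theta}\,\|\widehat Q^T\widehat Q-I\|_F .$$
Summing a geometric series gives the claim, since $0.74\cdot\frac87<1$. ∎

### B.2. Moments under Haar measure

Write $|\xi|_q=(\mathbb E|\xi|^q)^{1/q}$ for $q\ge2$, and let $G$ denote a standard Gaussian matrix. We use three known facts.

**(F1)** For a seminorm $\varphi$ and uniform $Q\in V_{m,k}$, we have $|\varphi(Q)|_q\le2m^{-1/2}|\varphi(G)|_q$ (cf. [14]). This is Jensen's inequality: the polar factor $Q$ of $G$ satisfies $\mathbb E[G\mid Q]=\mu Q$, where the mean singular value $\mu$ is at least $\sqrt{m/3}$ by Hölder's inequality.

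**(F2)** For a Lipschitz function $\varphi\ge0$, we have $|\varphi(G)|_q\lesssim\mathbb E\varphi(G)+\sqrt q\,\mathrm{Lip}(\varphi)$ [20].

**(F3)** Let $G_j$ be independent standard Gaussian $b\times b$ matrices, and let the matrices $a_j$ have at most $e^{2b}$ rows and columns. Then
$$\mathbb E\Big\|\sum_ja_j\otimes G_j\Big\|\lesssim\sqrt b\,\max\Big(\Big\|\sum_j a_j^Ta_j\Big\|,\Big\|\sum_j a_ja_j^T\Big\|\Big)^{1/2}.$$
This is the Haagerup–Thorbjørnsen inequality [12], in the form [13, Corollary 4.5]. The real case follows by taking real parts.

**Lemma B.2.** *Let $Q\in V_{m,k}$ be uniform, $E$ an $f$-pattern and $d=fb$. Suppose that $b,q\ge\log m$ and $\zeta:=\sqrt{(d+q)/k}\le1$. Then*
$$\big|\,\|P_EQ\|\,\big|_{2q}\lesssim\zeta\sqrt\theta,\qquad\big|\,\|M_Q\|\,\big|_q\lesssim\zeta\theta .$$

*Proof.* Index block rows by $\alpha$ and block columns by $\beta$. Applying (F3) to $P_EG=\sum e_\alpha e_\beta^T\otimes G_{\alpha\beta}$, summed over the blocks of $E$, gives
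$$\mathbb E\|P_EG\|\lesssim\sqrt d. \tag{B.1}$$
With (F1) and (F2), this proves the first bound.

For the second, write $M_Q=M_1+M_2$, where
$$M_1(\Delta)=P_E(QQ^T\Delta)-\theta\Delta,\qquad M_2(\Delta)=P_E(Q\Delta^TQ).$$
Let $\Pi_\beta$ project onto the rows erased in block column $\beta$. Let $\Pi'_\alpha$ project onto the columns erased in block row $\alpha$.

*The operator $M_1$.* It acts column by column, so $\|M_1\|=\max_\beta\|\Pi_\beta(QQ^T-\theta I)\Pi_\beta\|$. Using $\frac14$-nets, this is at most $2\max_x\big|\|Q^Tx\|^2-\theta\big|$ over a fixed set of at most $m9^d$ unit vectors.

By concentration on the sphere, each term has $L^{d+q}$ norm $\lesssim\zeta\theta$. Since $(m9^d)^{1/(d+q)}\le9e$, we obtain $\big|\,\|M_1\|\,\big|_q\lesssim\zeta\theta$.

*Two auxiliary norms.* Let $\Lambda=f^{-1}\sum_\beta\Pi_\beta$, so that $0\preceq\Lambda\preceq I$ and $\operatorname{tr}\Lambda\le k$. Put
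$$\nu_1=\max_\beta\|\Pi_\beta Q\|,\qquad\nu_2=\|\Lambda^{1/2}Q\| .$$
We have $\nu_1^2\le\theta+\|M_1\|$. Chevet's inequality [20] gives $\mathbb E\|\Lambda^{1/2}G\|\le2\sqrt k$. With (F1) and (F2), it follows that $|\nu_1+\nu_2|_q\lesssim\sqrt\theta$.

*The operator $M_2$.* For $I\subset[m]$, let $Q_I$ be $Q$ with the rows outside $I$ zeroed. Expand
$$Q\Delta^TQ=\sum_{i,i'}Q_{\{i\}}\Delta^TQ_{\{i'\}} .$$
The terms with $i=i'$ act row by row and contribute an operator of norm at most $\|P_EQ\|^2$. Its $L^q$ norm is $\lesssim\zeta^2\theta$.

The other terms equal a constant, at most $4$, times the average of
$$M_I(\Delta)=P_E(Q_I\Delta^TQ_{I^c})$$
over all $I$ of size $\lceil m/2\rceil$. It remains to bound $M_I$ for a fixed $I$.

Multiplying the rows in $I$ by an independent Haar matrix preserves the law of $Q$. Condition on $Q$ and apply (F1) to that Haar matrix. This replaces $Q_I$ by $2|I|^{-1/2}$ times a Gaussian matrix with independent rows, each of covariance at most the identity. By Jensen's inequality, we may enlarge the covariances to the identity. Hence
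$$\big|\,\|M_I\|\,\big|_q\lesssim m^{-1/2}|\varphi(G)|_q,\qquad\varphi(X)=\big\|\Delta\mapsto P_E(X\Delta^TQ_{I^c})\big\|,$$
where $G$ is $m\times k$ and independent of $Q$.

Let $\Delta_\beta$ be block column $\beta$ of $\Delta$. Block row $\alpha$ of $P_E(G\Delta^TQ_{I^c})$ is $\sum_\beta G_{\alpha\beta}\Delta_\beta^T\Pi_\beta Q_{I^c}\Pi'_\alpha$. Therefore
$$\varphi(G)=\Big\|\sum_{\alpha,\beta}a_{\alpha\beta}\otimes G_{\alpha\beta}\Big\|,\qquad a_{\alpha\beta}=e_\alpha e_\beta^T\otimes\Pi'_\alpha Q_{I^c}^T\Pi_\beta .$$

Since $\|\sum_\alpha\Pi'_\alpha\|\le f$ and $\sum_\beta\Pi_\beta=f\Lambda$,
$$\Big\|\sum a_{\alpha\beta}^Ta_{\alpha\beta}\Big\|\le f\nu_1^2,\qquad\Big\|\sum a_{\alpha\beta}a_{\alpha\beta}^T\Big\|\le f\nu_2^2 .$$
Also $\mathrm{Lip}(\varphi)\le\nu_1$, because $\|Q_{I^c}^T\Delta\|_F\le\nu_1\|\Delta\|_F$ on $\mathbb R^E$.

The $a_{\alpha\beta}$ have at most $m^2\le e^{2b}$ rows and columns. Applying (F2) and (F3) conditionally on $Q$ gives
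$$\big|\,\|M_I\|\,\big|_q\lesssim\sqrt{(d+q)/m}\;|\nu_1+\nu_2|_q\lesssim\zeta\theta .\qquad∎$$

### B.3. Completion of the proof

Choose an even $q$ between $10f\kappa\log m$ and $12f\kappa\log m$. Then $\zeta^2\le13/C_1$. For a fixed pattern $E$ and $Q=\Omega U$, put
$$\Psi(\Omega)=\operatorname{tr}\Big(\frac{100\,M_Q}\theta\Big)^q+\operatorname{tr}\Big(\frac{10^4(P_EQ)^T(P_EQ)}\theta\Big)^{q/2}.$$
This is a nonnegative polynomial of degree at most $2q$, and it exceeds $1$ unless $Q$ is $E$-regular. For large $C_1$, Lemma B.2 bounds its Haar mean $\bar\Psi$ by $2m^2e^{-q}$. Row negation preserves $\Psi$, so its means over $O(m)$ and $SO(m)$ agree.

The polynomial functions of degree at most $2q$ on $SO(m)$ form a translation-invariant space of dimension $J\le(m^2+1)^{2q}$. Its reproducing kernel equals $J$ on the diagonal. So its elements satisfy $\|P\|_\infty\le\sqrt J\|P\|_2$, and hence $\|P\|_2\le\sqrt J\|P\|_1$.

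Kac's operator $\mathcal K$ preserves this space. By the spectral gap in Section 3.1,
$$\|\mathcal K^L\Psi-\bar\Psi\|_\infty\le\sqrt J\,e^{-L/(2m)}\|\Psi\|_2\le Je^{-L/(2m)}\,\bar\Psi\le\bar\Psi$$
for large $C_1$.

For either choice of $\Omega$, then, $E$-regularity fails with probability at most $4m^2e^{-q}$. There are at most $(p_r+1)^{f\kappa}\le m^{f\kappa}$ patterns. With probability at least $1-m^{-5}$, the matrix $Q$ is regular for all of them, and Lemma B.1 applies. ∎

## Appendix C. Proof of Theorem 4.4

For a square matrix $X$ with singular values $\sigma_i$, put $\gamma_i=\min(\eta,1-\sigma_i)$ and
$$\Gamma(X)=\|\mathcal G(X)-X\|_F=\Big(\sum_i\gamma_i^2\Big)^{1/2}.$$
By Mirsky's inequality, $\Gamma$ is $1$-Lipschitz in the Frobenius norm. The main step is to show that a sparse error of any size is visible in the singular values.

**Lemma C.1.** *Let $c_0=2\cdot10^{-4}$. With probability at least $1-2n^{-5}$, every $H$ supported on a $(K+1)f$-pattern satisfies $\Gamma(Q+H)\ge c_0\|H\|_F$.*

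*Proof.* By Appendix B.3 with $k=m=n$, outside an event of probability $n^{-5}$ we have $\|\Phi_Q(H)\|_F\ge1.4\|H\|_F$ for all these $H$.

Let $\rho=\|H\|_F>0$. Split the SVD as $H=H_1+H_2+H_3$, according to whether the singular values lie in $[0,\eta]$, $(\eta,4]$ or $(4,\infty)$.

*Case 1: $\|H_2\|_F,\|H_3\|_F\le\rho/10$.* The singular values of $Q+H_1$ are within $\eta$ of $1$. Therefore
$$\Gamma(Q+H_1)\ge\frac{\|\Phi_Q(H_1)+H_1^TH_1\|_F}{2+\eta}\ge\frac{1.4-0.4-\eta}{2+\eta}\,\rho\ge0.4\rho .$$
Since $\|H-H_1\|_F\le0.2\rho$, we get $\Gamma(Q+H)\ge0.2\rho$.

*Case 2: $\|H_3\|_F>\rho/10$.* If $\sigma_i(H)>4$, Weyl's inequality gives $\sigma_i(Q+H)-1\ge\sigma_i(H)/2$. Hence $\Gamma(Q+H)\ge\rho/20$.

*Case 3: $\|H_2\|_F>\rho/10$.* Here $\rho>\eta$. Let $\bar X$ be $Q+H$ with its singular values truncated at $1$. For $S\succeq0$ we have $\langle QS,\bar X\rangle\le\operatorname{tr}S=\langle QS,Q\rangle$. Thus
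$$\langle QS,H\rangle\le\langle QS,\,Q+H-\bar X\rangle\le\|S\|_F\,\Gamma(Q+H). \tag{C.1}$$
We construct a suitable $S$ from a net.

Put $\epsilon=10^{-4}$ and $\tau=\epsilon\eta/8$. For each pattern $E$ and each $R=2^j\eta$, $j\ge1$, fix a spectral-norm $\tau$-net in the Frobenius ball of radius $R$ in $\mathbb R^E$. The dual Sudakov inequality [20] provides one whose log-cardinality is $\lesssim(R\,\mathbb E\|P_EG\|/\tau)^2$. By (B.1), this is $\lesssim(K+1)fbR^2/\tau^2$.

For a net point $H'=\sum_i\sigma_i'u_iv_i^T$, let $\psi_i=\min(\sigma'_i,4)$ if $\sigma_i'\ge\eta/2$, and $\psi_i=0$ otherwise. Set
$$T=\sum_i\psi_iu_iv_i^T,\qquad S=\sum_i\psi_i(v_i+Q^Tu_i)(v_i+Q^Tu_i)^T\succeq0 .$$
Then $\|S\|_F\le4R$ and $\operatorname{tr}S\le8R^2/\eta$. Expanding gives
$$\langle QS,H'\rangle=\sum_i\psi_i\sigma_i'+2\sum_i\psi_i\sigma'_i\,u_i^TQv_i+\operatorname{tr}(Q^TH'Q^TT).$$

As a function of $Q$, this is $16R$-Lipschitz, because $\|T\|\le4$. Its mean on each component of $O(n)$ is $(1+1/n)\sum_i\psi_i\sigma_i'$. On either component, a $\lambda$-Lipschitz function falls $u$ below its mean with probability at most $e^{-cnu^2/\lambda^2}$ [21]. Hence
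$$\langle QS,H'\rangle\ge\sum_i\psi_i\sigma_i'-\epsilon R^2 \tag{C.2}$$
fails with probability at most $e^{-c\epsilon^2nR^2/256}$.

Since $fb\le n/C_2$, for large $C_2$ the sum of these probabilities over all net points and all $R$ is at most $e^{-c'n}$. Here $c'>0$ is independent of $C_2$. There are at most $n^{(K+1)fp}\le e^{(K+1)n/C_2}$ patterns. So (C.2) holds for all net points, except with probability $n^{-5}$.

Now choose $R$ with $\rho\le R\le2\rho$, and a net point with $\|H-H'\|\le\tau$. Weyl's inequality gives $\sum_i\psi_i\sigma_i'\ge\|H_2\|_F^2/4$. Also $|\langle QS,H-H'\rangle|\le\tau\operatorname{tr}S\le\epsilon R^2$. By (C.1) and (C.2),
$$8\rho\,\Gamma(Q+H)\ge\frac{\rho^2}{400}-8\epsilon\rho^2\ge8c_0\rho^2 .\qquad∎$$

**The spectral step.** Let $X=U\Sigma V^T$, and let $w_i\le1$ be the diagonal entries of $U^TQV$. Then
$$\|\mathcal G(X)-Q\|_F^2-\|X-Q\|_F^2=\sum_i\gamma_i\big(\gamma_i-2(1-\sigma_i)\big)+2\sum_i\gamma_i(1-w_i).$$
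The first sum is at most $-\Gamma(X)^2$. The second term is at most $\eta\|UV^T-Q\|_F^2$. Since $UV^T$ is a nearest orthogonal matrix to $X$, we have $\|UV^T-Q\|_F\le2\|X-Q\|_F$. Hence
$$\|\mathcal G(X)-Q\|_F^2\le(1+4\eta)\|X-Q\|_F^2-\Gamma(X)^2 . \tag{C.3}$$

Put $e_j=\|X_j-Q\|_F$ and $\xi=\|\Xi\|_F$. The matrix $X_j-Q-\Xi$ is supported on a $(K+1)f$-pattern. Lemma C.1 and the Lipschitz property give $\Gamma(X_j)\ge c_0e_j-2\xi$.

If $e_j\ge4\xi/c_0$, then $\Gamma(X_j)^2\ge c_0^2e_j^2/4\ge8\eta e_j^2$. Otherwise, (C.3) gives $\|\mathcal G(X_j)-Q\|_F\le2e_j\le8\xi/c_0$. In both cases,
$$\|\mathcal G(X_j)-Q\|_F\le(1-2\eta)e_j+8\xi/c_0 . \tag{C.4}$$

**The thresholding step.** Let $W=Y-\mathcal G(X_j)$. Let $E$ be the pattern of $\Delta$, and $E'$ the pattern kept by $\mathcal H$. Then
$$\mathcal H(W)-\Delta=P_{E\cup E'}(W-\Delta)-P_{E\setminus E'}W .$$

Take a block in $E\setminus E'$. Its block row or block column contains at least $(K-1)f$ blocks outside $E$ on which $W$ is at least as large. On those blocks, $W=W-\Delta$. Each block row or column is used in this way at most $f$ times. Therefore
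$$\|P_{E\setminus E'}W\|_F^2\le\frac2{K-1}\|W-\Delta\|_F^2=\eta^2\|W-\Delta\|_F^2,$$
and $\|\mathcal H(W)-\Delta\|_F\le(1+\eta)\|W-\Delta\|_F$.

Finally, $X_{j+1}-Q=\Xi+\Delta-\mathcal H(W)$ and $W-\Delta=Q+\Xi-\mathcal G(X_j)$. By (C.4),
$$e_{j+1}\le\xi+(1+\eta)\big[(1-2\eta)e_j+8\xi/c_0+\xi\big]\le(1-\eta)e_j+9\xi/c_0 .$$
Since $e_0\le\|\Delta\|_F+\xi$, iterating this inequality proves the theorem. ∎
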